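# Certifying multi-class calibration: Instance-optimal kernels and sample complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration test can show that a classifier is miscalibrated, but deployment calls for evidence that it is close to calibrated. For the strong notion of multi-class calibration, the amount of data needed for such evidence is exponential in the number of classes in the worst case. We determine the amount for every individual calibrated model. For any number of classes and any distribution of the predictions, it is given by an explicit covering functional, up to logarithmic factors in the sample size and a universal constant factor in the accuracy. No smoothness, doubling or bounded likelihood ratio assumption is needed. The bound is attained in polynomial time by a kernel calibration error whose matrix-valued kernel is built from unlabelled predictions. The result is a distribution-free upper confidence bound on the distance to calibration that, at every calibrated model, is nearly as sample-efficient as the best procedure designed for that model alone.

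## 1 Introduction

Suppose that a classifier assigns one of several hundred diagnostic codes to a patient record, and that a hospital wants to base referrals on the reported probabilities. Referrals depend on groups of codes and on rare but dangerous conditions, so the entire predicted distribution matters. Before approving the system, an auditor asks for a statement such as "on average, the predictions are within 0.05 of calibrated ones". Unlabelled records are plentiful, but each label requires an expert. How many labels are needed, and what should be computed from them?

Widmann et al. (2019) introduced kernel calibration errors based on matrix-valued kernels, together with unbiased estimators and tests of strong calibration. They pointed out that calibration errors are hard to interpret, proposed p-values as a remedy, and left the choice of the kernel open. A large p-value does not answer the auditor, however, since the test may simply lack power.

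The distance to calibration of Błasiok et al. (2023) provides a suitable unit. For two classes it can be tested at accuracy $\varepsilon$ with $O(\varepsilon^{-2})$ samples (Błasiok et al., 2023; Hu et al., 2024). For many classes, Gopalan et al. (2024) proved a lower bound that is exponential in the number of classes. This has motivated weaker notions of calibration (Gopalan et al., 2024; Hegazy et al., 2025). Lee et al. (2023) instead derive minimax tests for a fixed number of classes under smoothness assumptions.

All these sample complexities concern the worst distribution in a class. A trained classifier may be confident on most inputs and confuse only a few classes on most of the others. Worst-case bounds do not tell us whether this particular model can be certified.

## 2 Our contribution

We characterize the sample complexity of certifying strong calibration for every distribution of predictions (Theorem 1). The lower bound holds even for procedures tailored to that distribution. All constants are independent of the number of classes.

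We also construct a kernel that attains this complexity (Theorem 2). It is diagonal, with resolutions and weights that depend on the class and on the location in the simplex. It is normalized so that the kernel calibration error, plus an observable remainder, bounds the distance to calibration. The same construction gives a calibration test with a finite-sample level and an explicit power guarantee (Corollary 2).

Our notion of optimality comes from the work of Valiant and Valiant (2017) on identity testing of discrete distributions; see also Diakonikolas and Kane (2016) and Balakrishnan and Wasserman (2019). The discrete problem corresponds to a model that always makes the same prediction. Multiscale bounds on transport distances go back to Dudley (1969) and were used for testing by Do Ba et al. (2011). The closest result we know is due to Deng et al. (2017), who give nearly instance-optimal bounds for Wasserstein identity testing under a doubling condition.

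Doubling constants on the simplex can be exponential in the number of classes, so we need a different lower bound. We show that whenever the multiscale upper bound is large, either a form of doubling holds automatically at a relevant scale, or part of the distribution can be replaced by random atoms without being noticed.

## 3 Background

We collect the definitions used in our statements. All proofs are in the appendix.

### 3.1 Probabilistic setting

Let $\Delta^m$ be the probability simplex for $m\ge2$ classes, with total variation distance $\mathrm{TV}(g,g')=\frac12\|g-g'\|_1$. We identify a model with the law $P$ of its prediction $G$ and the true label $Y$. This is a distribution on
$$Z=\Delta^m\times\{1,\dots,m\}.$$
We set $d((g,y),(g',y'))=\mathrm{TV}(g,g')$ if $y=y'$, and $d=\infty$ otherwise. Balls $B(z,r)$ are closed, and $d(z,\emptyset)=\infty$. A function $f$ on $Z$ is identified with the vector-valued function $f(g)=(f(g,y))_y$.

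### 3.2 Distance to calibration

A model is *calibrated* in the strong sense if $\mathbb E[e_Y\mid G]=G$, where $e_y$ is the $y$th unit vector (see Vaicenavicius et al., 2019). For each distribution $\mu$ of predictions there is exactly one calibrated model,
$$P_\mu(\mathrm dg,y)=g_y\,\mu(\mathrm dg).$$

The (lower) *distance to calibration* $\mathrm{dCE}(P)$ is the infimum of $\mathbb E[\mathrm{TV}(G,Q)]$ over all joint laws of $(G,Q,Y)$ with $(G,Y)\sim P$ and $\mathbb E[e_Y\mid Q]=Q$.

It is equivalent to a calibration error of the form studied by Widmann et al. (2019). Let $\mathcal F$ be the class of 1-Lipschitz functions $f\colon Z\to[-1,1]$, and put
$$\mathrm{CE}(P)=\sup_{f\in\mathcal F}\mathbb E\langle f(G),e_Y-G\rangle .$$
Versions of the next lemma appear in Błasiok et al. (2023) and Gopalan et al. (2024).

**Lemma 1.** *For every model, $\mathrm{dCE}(P)\le \mathrm{CE}(P)\le4\,\mathrm{dCE}(P)$.*

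### 3.3 Matrix-valued kernels

Let $\kappa\colon\Delta^m\times\Delta^m\to\mathbb R^{m\times m}$ be a positive semi-definite kernel, and let $(G_i,Y_i)_{i\le n}$ be an i.i.d. validation set from $P$. Write
$$h_{i,j}=(e_{Y_i}-G_i)^\top\kappa(G_i,G_j)(e_{Y_j}-G_j).$$
The kernel calibration error is $\mathrm{KCE}[\kappa,P]=(\mathbb E\,h_{1,2})^{1/2}$. The average $\widehat{\mathrm{SKCE}}$ of $h_{i,j}$ over all pairs $i<j$ is an unbiased estimator of its square (Widmann et al., 2019).

## 4 The sample complexity of certification

### 4.1 Certification

**Definition 1.** Let $n^*_\mu(\varepsilon)$ be the smallest $n$ for which some randomized rule, given $n$ i.i.d. labelled predictions,

- accepts $P_\mu$ with probability at least $2/3$, and
- accepts every $P$ with $\mathrm{dCE}(P)\ge\varepsilon$ with probability at most $1/3$.

The rule may be designed for $\mu$ and need not accept any other model. Its acceptance must be trustworthy whichever model generated the data.

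### 4.2 A covering functional

The *variance measure* of $\mu$ is the measure on $Z$ given by
$$\lambda(\mathrm dg,y)=g_y(1-g_y)\,\mu(\mathrm dg).$$
Its total mass is at most one, and confident predictions contribute little to it. Following Dudley (1969), we consider covers that may omit some mass. For real $r,k>0$, let
$$\tau(r,k)=\inf\big\{\lambda(\{z:d(z,A)>r\}) : A\subset Z,\ |A|<k\big\}.$$
This is the least mass left uncovered by fewer than $k$ balls of radius $r$. We call the numbers $r_j=8^{-j}$, $j\ge0$, *scales*.

**Definition 2.** For $s>0$, let
$$\Phi(s)=\sum_{\text{scales } r} r\,\sup_{k>0}\ \tau(r,k)\min\Big\{1,\frac{r\sqrt k}{s}\Big\}.$$
The *certification number* $N_\mu(\varepsilon)$ is the smallest real $N\ge1/\varepsilon$ with $\Phi(N\varepsilon)\le\varepsilon$.

The function $\Phi$ is continuous and non-increasing, and it tends to zero by compactness of $\Delta^m$. Hence $N_\mu(\varepsilon)$ is well defined.

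**Theorem 1 (Sample complexity).** *There are universal constants $c,C>0$ such that for every $m\ge2$, every distribution $\mu$ on $\Delta^m$ and every $\varepsilon\in(0,1/2]$,*
$$n^*_\mu(c\varepsilon)\ \ge\ \frac{c\,N_\mu(\varepsilon)}{\log^2(1/\varepsilon)}
\qquad\text{and}\qquad
n^*_\mu(C\varepsilon)\ \le\ C\,N_\mu(\varepsilon)\log^3N_\mu(\varepsilon).$$

A coarser description uses clustering. Let $K_\mu(\varepsilon)$ be the smallest size of a set $A\subset Z$ with $\int\min\{1,d(z,A)\}\,\lambda(\mathrm dz)\le\varepsilon$.

**Corollary 1.** *We have $K_\mu(19\varepsilon)\le66\,N_\mu(\varepsilon)^2$ and $N_\mu(3\varepsilon)\le\sqrt{K_\mu(\varepsilon)+1}\,/\varepsilon^2$.*

Thus a sequence of calibrated models can be certified at every fixed accuracy with $\mathrm{poly}(m)$ samples if and only if, at every fixed accuracy, its variance measures can be summarized by $\mathrm{poly}(m)$ points.

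## 5 Calibration certificates

### 5.1 Choice of the kernel

Fix $n\ge2$ and a target accuracy $\varepsilon\in[1/n,1/2]$. Set
$$u=n^2,\qquad \ell=\lceil\log u\rceil+1,\qquad s=n\varepsilon/\ell^3,$$
and let $J$ be the first index with $r_J\le\varepsilon$. The construction uses two batches of $u$ unlabelled predictions, independent of the validation set.

1. **Points.** For each unlabelled prediction $g$, draw two independent labels $y,y'$ from $g$. Keep the point $(g,y)$ if $y\ne y'$.

2. **Centres.** For each $j\le J$, build a list of centres from the first batch. Repeatedly append the point whose ball of radius $2r_j$ contains the most points of the batch that are not yet covered. Stop after $\lfloor\ell(s/r_j)^2\rfloor$ centres, or when all points are covered.

3. **Cells.** For $z\in Z$, put $\rho_{J+1}(z)=z$. For $j=J,\dots,0$, let $\rho_j(z)$ be the first centre in list $j$ within distance $3r_j$ of $\rho_{j+1}(z)$, and assign $z$ to the level-$j$ cell of that centre. If there is no such centre, put $\rho_j(z)=\rho_{j+1}(z)$ and assign $z$ to the omitted set $O_j$.

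4. **Weights.** Number the level-$j$ cells $C_{j,1},C_{j,2},\dots$ in decreasing order of their counts in the second batch.

The kernel is
$$\kappa(g,g')=\ell^2\sum_{j=0}^J\sum_{i}i\,r_j^2\;\mathbf 1_{C_{j,i}}(g)\,\mathbf 1_{C_{j,i}}(g')^\top. \tag{1}$$
Each cell belongs to a single class, so $\kappa$ is diagonal. The omitted sets are accounted for by the remainder
$$R(g,y)=\sum_{j=0}^Jr_j\sum_{y'=1}^m\mathbf 1_{O_j}(g,y')\,\big|\mathbf 1\{y=y'\}-g_{y'}\big|\ \in[0,3].$$

**Lemma 2.** *For every outcome of the construction and every model $P$,*
$$\mathrm{dCE}(P)\le24\big(\mathrm{KCE}[\kappa,P]+\mathbb E\,R(G,Y)\big)+6\varepsilon .$$

### 5.2 An upper confidence bound

Fix $\delta\in(0,1)$, and put $x=n\delta/3$ and $B=2\ell^4s^2$. Let $\widehat V$ be the average of $h_{i,j}^2$ over $i<j$, and let $\widehat R$ be the average of $R(G_i,Y_i)$. Our certificate is
$$U=24\Bigg[\bigg(2\,\widehat{\mathrm{SKCE}}+\frac{5\sqrt{2\widehat V}}{x}+\frac{25B}{x^2}\bigg)_+^{1/2}+2\widehat R+\frac3x\Bigg]+6\varepsilon . \tag{2}$$
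It can be computed in time polynomial in $n$ and $m$.

**Theorem 2 (Certificate).**

1. *For every model $P$ and arbitrary unlabelled predictions, $\mathrm{dCE}(P)\le U$ with probability at least $1-\delta$.*
2. *Suppose that the unlabelled predictions are i.i.d. from $\mu$ and that $n\ge\ell^3N_\mu(\varepsilon)$. If $P=P_\mu$, then $U\le C_\delta\,\varepsilon$ with probability at least $1-\delta$. More generally, if $P\le bP_\mu$, then $U\le C_\delta(\mathrm{KCE}[\kappa,P]+b\varepsilon)$ with that probability.*

*The constant $C_\delta$ depends only on $\delta$.*

Together, the two theorems give instance optimality. If any rule certifies $P_\mu$ at accuracy $\varepsilon$ with $n_0$ labelled samples, then (2) certifies it at accuracy $O(\varepsilon)$ with $O(n_0\log^5(n_0/\varepsilon))$ labelled samples. The unlabelled predictions stand in for the competing rule's knowledge of $\mu$. If they come from the wrong distribution, the certificate may be larger, but it remains valid.

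## 6 Calibration tests

The certificate is also a test statistic for the null hypothesis of calibration. Keep the kernel and the validation predictions fixed, draw new labels $Y_i^*\sim G_i$, and recompute (2) to obtain $U^*$. Let $p$ be the conditional probability that $U^*\ge U$. This is a conditional randomization test in the sense of Candès et al. (2018).

**Corollary 2.** *The test that rejects when $p\le\alpha$ has level at most $\alpha$ for every calibrated model. Suppose that the unlabelled predictions are i.i.d. from $\mu$ and $n\ge\ell^3N_\mu(\varepsilon)$. Then its power is at least $1-\delta-\delta/\alpha$ against every $P$ with prediction distribution $\mu$ and $\mathrm{dCE}(P)>C_\delta\varepsilon$.*

## 7 Examples

In the following examples, $\varepsilon$ is sufficiently small.

**Constant predictions.** If the model always predicts the uniform distribution, then $\lambda$ consists of $m$ equal atoms. Hence $\Phi(s)\asymp\min\{1,\sqrt m/s\}$ and $N_\mu(\varepsilon)\asymp\sqrt m/\varepsilon^2$, the familiar rate of uniformity testing.

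**Intrinsic dimension.** Fix $m$, and suppose that balls of radius $r\le1$ centred in the support of $\mu$ have mass of order $r^D$, where $D>0$. Then $\tau(r,k)$ is bounded below for $k\le cr^{-D}$ and vanishes for $k>Cr^{-D}$. Thus $\Phi(s)\asymp\sum_r r\min\{1,r^{1-D/2}/s\}$, which gives
$$N_\mu(\varepsilon)\asymp\begin{cases}\varepsilon^{-2},&D<4,\\ \varepsilon^{-2}\log(1/\varepsilon),&D=4,\\ \varepsilon^{-D/2},&D>4.\end{cases}$$

**Few plausible classes per input.** If every prediction is supported on at most $t$ classes, covering the faces of the simplex gives $K_\mu(\varepsilon)\le(Cm/\varepsilon)^t$. By Corollary 1, $N_\mu(\varepsilon)\le(C'm/\varepsilon)^{t/2}\varepsilon^{-2}$.

**Rare difficult inputs.** Suppose that a fraction $w$ of the predictions has law $\mu'$ and the others are vertices of the simplex. Then $\lambda$ is $w$ times the variance measure of $\mu'$, so $N_\mu(\varepsilon)=N_{\mu'}(\varepsilon/w)/w$. The difficult inputs need to be resolved only at accuracy $\varepsilon/w$.

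## 8 Conclusion

The cost of certifying strong calibration is determined by how well the variance measure of a model can be covered by balls. A kernel calibration error with a suitably chosen kernel attains this cost for every calibrated model.

The result has limits. The bounds differ by logarithmic factors in the sample size and by a constant factor in the accuracy, and the latter can matter when $N_\mu$ varies quickly. We have not optimized the constants or evaluated the procedure empirically. Optimality is proved at calibrated models; at other models the certificate is valid but may be loose. Finally, we use unlabelled data only to choose the kernel. An auditor who knows that the true prediction distribution is exactly $\mu$ faces fewer alternatives than in Definition 1 and may need fewer labels.

## A Notation and preliminaries

For a finite signed measure $P$ on $Z$, write
$$\Lambda_f(P)=\int\langle f(g),e_y-g\rangle\,P(\mathrm dg,\mathrm dy).$$
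Then $\mathrm{CE}=\sup_{f\in\mathcal F}\Lambda_f$ is a seminorm. It vanishes on calibrated models and is at most $2$ on probability measures. We write $|\lambda'|$ for the total mass of a non-negative measure $\lambda'$.

*Proof of Lemma 1.* For $f\in\mathcal F$, the map $g\mapsto f(g,y)-\langle f(g),g\rangle$ is 4-Lipschitz. Its mean at a calibrated pair $(Q,Y)$ is zero, which gives $\mathrm{CE}\le4\,\mathrm{dCE}$.

Conversely, let $\mu$ be the law of $G$. Then $\mathrm{CE}(P)=\sup_{f\in\mathcal F}\int f\,\mathrm d(P-P_\mu)$. By Kantorovich–Rubinstein duality for the metric $\min\{d,2\}$, there is a coupling of $(G,Y)\sim P$ and $(G',Y')\sim P_\mu$ with
$$\mathbb E[\mathrm{TV}(G,G');\,Y=Y']+2\,\mathbb P[Y\ne Y']=\mathrm{CE}(P).$$
The prediction $Q=\mathbb E[e_Y\mid G']$ is calibrated for $Y$. Since $G'=\mathbb E[e_{Y'}\mid G']$, we have $\mathbb E\,\mathrm{TV}(Q,G')\le\mathbb P[Y\ne Y']$. The triangle inequality gives $\mathbb E\,\mathrm{TV}(G,Q)\le\mathrm{CE}(P)$. ∎

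We also use the covariance form
$$[f,f']=\mathbb E_{P_\mu}\big[\langle f(G),e_Y-G\rangle\langle f'(G),e_Y-G\rangle\big]=\int f(g)^\top(\operatorname{diag}g-gg^\top)f'(g)\,\mu(\mathrm dg).$$
Call a function on $Z$ *single-class* if it is non-negative and supported on $\Delta^m\times\{y\}$ for one $y$.

**Lemma A.1.** *Let $f,t_1,t_2,\dots$ be bounded single-class functions with $\sum_it_i\le a$. If $t_i$ and $f$ have the same class, then $[t_i,f]=\int t_if\,\mathrm d\lambda$. Moreover, $\sum_i|[t_i,f]|\le2a\int f\,\mathrm d\lambda$.*

*Proof.* Let $y$ be the class of $f$. The $y$th diagonal entry of $\operatorname{diag}g-gg^\top$ is $g_y(1-g_y)$. The absolute values of the other entries in column $y$ also sum to $g_y(1-g_y)$. ∎

## B Validity of the certificate

*Proof of Lemma 2.* For $E\subset Z$, put
$$\nu(E)=\Lambda_{\mathbf 1_E}(P),\qquad \bar\nu(E)=\mathbb E\sum_y\mathbf 1_E(G,y)\,\big|\mathbf 1\{Y=y\}-G_y\big| .$$
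The measure $\bar\nu$ dominates the variation of $\nu$ and has mass at most $2$.

Given $f\in\mathcal F$, write $f=\sum_{j=0}^{J+1}f_j$, where $f_0=f\circ\rho_0$ and $f_j=f\circ\rho_j-f\circ\rho_{j-1}$. Then $|f_j|\le24r_j$, and in particular $|f_{J+1}|\le3\varepsilon$. Since $\rho_{j-1}$ is a function of $\rho_j$, each $f_j$ with $j\le J$ is constant on the level-$j$ cells. Therefore
$$\int f\,\mathrm d\nu\le24\sum_{j\le J}r_j\sum_i|\nu(C_{j,i})|+24\sum_{j\le J}r_j\bar\nu(O_j)+6\varepsilon .$$
The second sum equals $\mathbb E\,R(G,Y)$.

By (1), $\mathrm{KCE}^2[\kappa,P]=\ell^2\sum_{j,i}i\,r_j^2\,\nu(C_{j,i})^2$. There are $J+1\le\ell$ levels with at most $u$ cells each, so $\sum_{j,i}1/i\le\ell^2$. By the Cauchy–Schwarz inequality, the first sum is at most $\mathrm{KCE}[\kappa,P]$. Lemma 1 completes the proof. ∎

**Lemma B.1.** *Let $h(z,z')=\langle\phi(z),\phi(z')\rangle$ for a bounded map $\phi$ into a Euclidean space. Let $S$ and $v^2$ be the first two moments of $h$ under $P\otimes P$, and let $\widehat S$ be its U-statistic on $n\ge2$ samples. For $\eta\in(0,1)$, with probability at least $1-\eta$,*
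$$|\widehat S-S|\le\frac S2+\frac{5v}{2n\eta}.$$

*Proof.* Let $\bar\phi=\mathbb E\phi$ and $\Sigma=\mathbb E\phi\phi^\top$. Then $S=\|\bar\phi\|^2$ and $v=\|\Sigma\|_F$, so $\mathbb E\langle\phi,\bar\phi\rangle^2\le Sv$. The variance formula of Hoeffding (1948) gives
$$\operatorname{Var}\widehat S\le\frac{4(n-2)Sv+2v^2}{n(n-1)}\le\frac{4v}n\Big(S+\frac vn\Big).$$
Apply Chebyshev's inequality and then $2\sqrt{ab}\le a/2+2b$, with $a=S+v/n$ and $b=v/(n\eta)$. ∎

*Proof of Theorem 2, part 1.* Condition on the kernel. The function $h_{1,2}$ has the form in Lemma B.1. The cells at each level are disjoint and satisfy $i\,r_j^2\le\ell s^2$, so
$$\|\phi(g,y)\|^2\le\ell^2(J+1)\,\ell s^2\,\|e_y-g\|_2^2\le B.$$
Put $S=\mathrm{KCE}^2[\kappa,P]$ and $v^2=\mathbb E\,h_{1,2}^2$. Each of the following inequalities holds with probability at least $1-\delta/3$:
$$S\le2\,\widehat{\mathrm{SKCE}}+\frac{5v}x,\qquad v^2\le2\widehat V+\frac{5Bv}x,\qquad \mathbb ER\le2\widehat R+\frac3x .$$
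The first is Lemma B.1. The second is Lemma B.1 for $\phi\otimes\phi$, using $\mathbb E\,h_{1,2}^4\le B^2v^2$. The third follows from Chebyshev's inequality and $\operatorname{Var}R\le3\,\mathbb ER$.

The second inequality implies $v\le(2\widehat V)^{1/2}+5B/x$. Substituting these bounds into Lemma 2 gives $\mathrm{dCE}(P)\le U$. ∎

## C Size of the certificate

In this section, $\lesssim$ hides constants that depend only on $\delta$. We assume the hypotheses of Theorem 2, part 2, so that $\Phi(s)\le\varepsilon$. Each trial in step 1 produces a point in a set $E$ with probability $\lambda(E)$.

We use the following Chernoff bound. If $X$ is binomial with mean $a$, then each of the events $X>2a+t$ and $a>2X+t$ has probability at most $e^{-ct}$, for a universal $c>0$. Put
$$\tilde\tau(r,k)=\tau(r,k)+k\ell^2/u .$$

**Lemma C.1.** *With probability at least $1-\delta/3$, the following holds for all $j\le J$ and $0<k\le(s/r_j)^2$. The $\lambda$-mass outside the cells of the first $\lfloor k\ell\rfloor$ centres of list $j$ is $\lesssim\tilde\tau(r_j,k)$.*

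If the list is shorter, "the first $\lfloor k\ell\rfloor$ centres" means all of them.

*Proof.* Write $r=r_j$. The claim is trivial for $k\le1$, where $\tau=|\lambda|$, and for $k\ell>u/2$.

For each remaining value of $\lceil k\rceil$, fix a set $A$ with $|A|<k$ whose $r$-balls leave mass at most $\tau(r,k)+1/u$ uncovered. There are at most $\ell u$ such sets over all levels. By a union bound, the number $n_A$ of first-batch points outside these balls satisfies $n_A\lesssim u\tau(r,k)+\ell$ for all of them.

The other first-batch points can be covered by at most $|A|$ balls of radius $2r$ centred at first-batch points. If $A$ is non-empty, each greedy step therefore reduces a positive excess of uncovered points over $n_A$ by at least a fraction $1/|A|$. Since $ue^{-\ell}<1$, at most $n_A$ points are uncovered after $|A|\ell\le\lfloor k\ell\rfloor$ steps. This also holds if $A$ is empty.

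We pass from the batch to $\lambda$ by sample compression (Littlestone and Warmuth, 1986). For any $t\le u/2$ fixed trials, the region left uncovered by the $2r$-balls around their points is independent of the other $u-t$ trials. There are at most $u^t$ choices of these trials. A union bound over the choices, over $t$ and over the levels shows that every such region has mass
$$\lesssim\frac{(\text{number of first-batch points in the region})+(t+1)\ell}{u}.$$
Thus the mass farther than $2r$ from the first $\lfloor k\ell\rfloor$ centres is $\lesssim\tilde\tau(r,k)$.

Finally, $d(z,\rho_{j+1}(z))\le\sum_{i>j}3r_i\le r$. A point within $2r$ of one of these centres is therefore assigned to that centre or to an earlier one. ∎

**Lemma C.2.** *With probability at least $1-2\delta/3$ over the construction,*
$$\mathbb E_{P_\mu}R\lesssim\varepsilon\qquad\text{and}\qquad(\mathbb E_{P_\mu}h_{1,2}^2)^{1/2}\lesssim n\varepsilon^2 .$$

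*Proof.* Work on the event of Lemma C.1, and let
$$a_j=\sup_{0<k\le(s/r_j)^2}\frac{r_j^2\sqrt k}{s}\,\tilde\tau(r_j,k).$$
Since $r_J>\varepsilon/8$ and $s^2\ell^2/u\le\varepsilon^2$,
$$\sum_{j\le J}a_j\le\Phi(s)+\sum_{j\le J}\frac{\varepsilon^2}{r_j}\lesssim\varepsilon. \tag{3}$$
Lemma C.1 with $k=(s/r_j)^2$ gives $r_j\lambda(O_j)\lesssim a_j$. Under $P_\mu$ we have $\bar\nu=2\lambda$, so the first claim follows.

Let $\lambda_{j,(i)}$ be the $i$th largest cell mass at level $j$, and put $k=i/(2\ell)\le(s/r_j)^2$. At least $i/2$ of the $i$ heaviest cells do not belong to the first $\lfloor k\ell\rfloor$ centres. Hence $i\lambda_{j,(i)}\lesssim\tilde\tau(r_j,k)$.

The second batch is independent of the cells. With probability at least $1-\delta/3$, the frequency of every cell and its mass bound each other up to a factor $2$ and an additive term $\lesssim\ell/u$. The same then holds for their order statistics, so $\lambda(C_{j,i})\lesssim\lambda_{j,(i)}+\ell/u$. Since $i\ell/u=2k\ell^2/u$, we obtain
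$$i\,\lambda(C_{j,i})\lesssim\tilde\tau(r_j,k)\lesssim\frac{s\,a_j\sqrt\ell}{r_j^2\sqrt i}. \tag{4}$$

Let $h^{(j)}$ be the contribution of level $j$ to $h_{1,2}$, and put $w_i=\ell^2ir_j^2$. Using $2w_iw_{i'}\le w_i^2+w_{i'}^2$, Lemma A.1 and (4),
$$\mathbb E_{P_\mu}(h^{(j)})^2=\sum_{i,i'}w_iw_{i'}[\mathbf 1_{C_{j,i}},\mathbf 1_{C_{j,i'}}]^2\le4\sum_iw_i^2\lambda(C_{j,i})^2\lesssim\ell^5s^2a_j^2\sum_{i\le u}\frac1i\le\ell^6s^2a_j^2 .$$
Minkowski's inequality and (3) give $(\mathbb E_{P_\mu}h_{1,2}^2)^{1/2}\lesssim\ell^3s\varepsilon=n\varepsilon^2$. ∎

*Proof of Theorem 2, part 2.* Condition on the event of Lemma C.2. If $P\le bP_\mu$, then $b\ge1$, $\mathbb E_PR\lesssim b\varepsilon$ and $v=(\mathbb E_Ph_{1,2}^2)^{1/2}\lesssim bn\varepsilon^2$. By Lemma B.1 and Markov's inequality, with probability at least $1-\delta/3$,
$$\widehat{\mathrm{SKCE}}\lesssim\mathrm{KCE}^2[\kappa,P]+v/n,\qquad\widehat V\lesssim v^2,\qquad\widehat R\lesssim b\varepsilon .$$
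Also $B/n^2\le2\varepsilon^2$ and $1/n\le\varepsilon$. Substitution into (2) proves the claim. ∎

*Proof of the upper bound in Theorem 1.* A rule designed for $\mu$ can simulate the unlabelled predictions. Take $\delta=1/3$ and $n=O(N_\mu(\varepsilon)\log^3N_\mu(\varepsilon))$ with $n\ge\ell^3N_\mu(\varepsilon)$. Accept when $U\le C_{1/3}\varepsilon$. By Theorem 2, this rule satisfies Definition 1 at accuracy $2C_{1/3}\varepsilon$. ∎

## D Lower bound

In this section all constants are universal. We give two constructions of alternatives and then show that one of them always applies. Note that $n_\mu^*$ is non-increasing.

### D.1 Separated clusters

The first construction uses random signs and the second moment method (see Ingster and Suslina, 2003).

**Lemma D.1.** *Let $r\le1$. Suppose that $z_1,\dots,z_k$ have pairwise distances greater than $r/2$ and that $\lambda(B(z_i,r/8))\ge p>0$. Then for every $\theta\in(0,1/2]$,*
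$$n_\mu^*(\theta rkp/64)\ge\frac{c}{\theta^2p\sqrt k}.$$

*Proof.* Let $f_i$ be the multiple of $\mathbf 1_{B(z_i,r/8)}$ with $\int f_i\,\mathrm d\lambda=p$, and let $t_i=(r/4-d(\cdot,z_i))_+$. Then $\sum_if_i\le1$ and $\sum_it_i\le r/4$.

For uniformly random signs $\sigma$, put $f_\sigma=\sum_i\sigma_if_i$ and $t_\sigma=\sum_i\sigma_it_i$. The separation of the centres implies $t_\sigma\in\mathcal F$. Let $P_\sigma$ be the model with density $1+\theta\langle f_\sigma(g),e_y-g\rangle$ with respect to $P_\mu$.

We have $\Lambda_{t_\sigma}(P_\sigma)=\theta[t_\sigma,f_\sigma]$. By Lemma A.1, this variable has mean at least $\theta rkp/8$ and is at most $\theta rkp/2$. Hence the event $E$ on which it is at least $\theta rkp/16$ has probability at least $1/8$. On $E$, Lemma 1 gives $\mathrm{dCE}(P_\sigma)\ge\theta rkp/64$.

Let $\sigma'$ be an independent copy of $\sigma$, and write $X=\theta^2[f_\sigma,f_{\sigma'}]=\sigma^\top W\sigma'$. By Lemma A.1, each row of the symmetric matrix $W$ has $\ell_1$-norm at most $2\theta^2p$. Thus $\|W\|_F\le2\theta^2p\sqrt k$. The $\chi^2$-divergence of the mixture $\mathbb E[P_\sigma^{\otimes n}\mid E]$ from $P_\mu^{\otimes n}$ is
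$$\mathbb E[(1+X)^n-1\mid\sigma,\sigma'\in E]\le64\,\mathbb E|e^{nX}-1|\le64\,(\mathbb Ee^{2nX}-1)^{1/2},$$
where we used $1+X\ge0$ and $\mathbb Ee^{nX}\ge1$.

Replacing each sign vector in turn by a standard Gaussian vector can only increase $\mathbb Ee^{2nX}$. Hence, if $2n\|W\|_F<1$,
$$\mathbb Ee^{2nX}\le\det(I-4n^2W^2)^{-1/2}\le(1-4n^2\|W\|_F^2)^{-1/2}.$$
If $n\theta^2p\sqrt k$ is below a small constant, the mixture is therefore at total variation distance less than $1/3$ from $P_\mu^{\otimes n}$. No rule as in Definition 1 can then exist. ∎

### D.2 Diffuse mass

The second construction needs no separation and uses several scales at once.

**Lemma D.2.** *For $r$ in a set of at most $L$ scales, let $\lambda_r$ be measures with $\sum_r\lambda_r\le\lambda$. Suppose that $\lambda_r(B(z,r))\le p_r$ for all $z$, where $p_r>0$. Put*
$$a=\sum_rr|\lambda_r|,\qquad\Gamma=L\sum_rp_r|\lambda_r| .$$
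*If $0<\Gamma\le ca^2$, then $n_\mu^*(ca)\ge c/\sqrt\Gamma$.*

*Proof.* Restrict all the $\lambda_r$ to one of the sets $Z_+=\{(g,y):g_y\le1/2\}$ and $Z_-=\{(g,y):1/2<g_y<1\}$. Choose the set so that $\sum_rr|\lambda_r|\ge a/2$ after the restriction.

For $z=(g,y)$, define a model $\pi_z$ with constant prediction $g$. If $z\in Z_+$, its label is $y$. If $z\in Z_-$, its label is drawn from $g$ conditioned on being different from $y$. In both cases
$$\sum_r\int\pi_z\,\lambda_r(\mathrm dz)\le P_\mu .$$
On $Z_+$ this follows from $g_y(1-g_y)\le g_y$. On $Z_-$, each $g$ has at most one class $y$ with $g_y>1/2$, and a label $y'\neq y$ receives density at most $g_yg_{y'}\le g_{y'}$.

Put $q_r=Lp_r$, and let $\Pi_r$ be independent Poisson processes with intensities $\lambda_r/q_r$. Define the non-negative random measure
$$\widetilde P=P_\mu+\sum_r\Big(q_r\sum_{z\in\Pi_r}\pi_z-\int\pi_z\,\lambda_r(\mathrm dz)\Big).$$

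We use two standard facts about a Poisson process $\Pi$ with finite intensity $\xi$ (Last and Penrose, 2017):

- the Mecke formula, $\mathbb E\sum_{z\in\Pi}F(z,\Pi)=\int\mathbb EF(z,\Pi+\delta_z)\,\xi(\mathrm dz)$;
- the Poincaré inequality, $\operatorname{Var}F(\Pi)\le\int\mathbb E(F(\Pi+\delta_z)-F(\Pi))^2\,\xi(\mathrm dz)$.

*The alternative is far from calibrated.* Let
$$f=\pm\max_r\max_{z\in\Pi_r}(r-d(\cdot,z))_+\ \in\mathcal F,$$
where the sign is that of the chosen set $Z_\pm$ and an empty maximum is zero. At any fixed $z$,
$$\mathbb P[f(z)=0]\ge\exp\Big(-\sum_rp_r/q_r\Big)\ge1/e .$$

Adding $z=(g,y)$ to $\Pi_r$ changes only coordinate $y$ of $f$. The coefficient of $f(g,y)$ in $\Lambda_f(\pi_z)$ is $1-g_y\ge1/2$ on $Z_+$ and $-g_y\le-1/2$ on $Z_-$. The addition therefore never decreases $\Lambda_f(\pi_z)$, and increases it by at least $r/2$ if $f(z)$ was zero. Since $\Lambda_f(P_\mu)=0$, the Mecke formula yields
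$$\mathbb E\,\mathrm{CE}(\widetilde P)\ge\mathbb E\,\Lambda_f(\widetilde P)\ge\sum_r\frac{r|\lambda_r|}{2e}\ge\frac a{4e}.$$

Adding a point to $\Pi_r$ changes $\mathrm{CE}(\widetilde P)$ by at most $2q_r$, so the Poincaré inequality gives $\operatorname{Var}\mathrm{CE}(\widetilde P)\le4\Gamma$. The total mass $|\widetilde P|$ has mean $1$ and variance at most $\Gamma$. Recall that $a\le1$. For small $c$, with probability at least $0.95$ we thus have
$$|\widetilde P|\in[1/2,2]\qquad\text{and}\qquad\mathrm{dCE}(\widetilde P/|\widetilde P|)\ge a/(64e). \tag{5}$$

*The alternative is hard to detect.* Observe a Poisson sample with intensity $t\widetilde P$. A point of $\Pi_r$ contributes a Poisson number of observations with mean $tq_r$. The expected number of points contributing at least two observations is at most $t^2\Gamma/2$.

By the marking theorem, the observations from points that contribute exactly once form a Poisson process with intensity $t\sum_re^{-tq_r}\int\pi_z\,\lambda_r(\mathrm dz)$. Together with the observations from the deterministic part of $\widetilde P$, they form a Poisson process whose intensity falls short of $tP_\mu$ by a measure of mass at most $t^2\Gamma$. So the law of the whole sample is within total variation distance $\frac32t^2\Gamma$ of that of a Poisson sample with intensity $tP_\mu$.

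Suppose that a rule satisfies Definition 1 at accuracy $a/(64e)$ with $n\geq1$ samples. Take $t=100n$, apply the rule to $n$ randomly chosen observations, and reject if there are fewer than $n$. Under $tP_\mu$ this accepts with probability at least $2/3-0.03$. Under $t\widetilde P$ it accepts with probability at most $1/3+0.05$, by (5). Hence $\frac32t^2\Gamma\ge1/4$, which proves the claim. ∎

From now on, fix $\varepsilon\in(0,1/2]$ and put $L=\lceil\log_2(16/\varepsilon)\rceil$. There are at most $L$ scales $r\ge\varepsilon/16$, and the smaller scales sum to at most $\varepsilon/14$. Define
$$\Psi(s)=\sum_{\text{scales }r}r\,\tau\big(r,(s/r)^2\big).$$

**Lemma D.3.** *There is a constant $C_1\geq2$ such that, if $s\ge C_1L$ and $\Psi(s)\ge\varepsilon/2$, then $n_\mu^*(c\varepsilon)\ge cs/(L\varepsilon)$.*

*Proof.* Put $k_r=(s/r)^2\ge2$ and $w_r=\tau(r,k_r)$. Discard the scales with $r<\varepsilon/16$ or $w_r<\varepsilon/16$. This removes at most $\varepsilon/7$ from $\Psi(s)$, so $\sum_rrw_r\ge\varepsilon/3$ over the remaining scales.

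For each remaining $r$, there is a set $E_r$ with $\lambda(E_r)\ge w_r$ and
$$\lambda(E_r\cap B(z,r))\le\frac{2L}{k_r}\lambda(E_r)\quad\text{for all }z.$$
To find it, start with $Z$ and remove a ball as long as one violates this inequality. After fewer than $k_r$ removals, the remaining mass is at least $w_r$, by the definition of $\tau$. After $\lceil k_r\rceil-1\ge k_r/2$ removals it would be less than $e^{-L}\le\varepsilon/16$. So the process stops earlier.

Multiply all the $w_r$ by a common factor at most $1$ to obtain weights $w_r'$ with $\sum_rrw_r'=\varepsilon/3$. Let $\lambda_r^\circ\le\lambda$ be the restriction of $\lambda$ to $E_r$, rescaled to mass $w_r'$. Its $r$-balls have mass at most $p_r=2Lw_r'r^2/s^2$.

Starting from the largest scale, define
$$\lambda_r=\lambda_r^\circ\wedge\Big(\lambda-\sum_{r'>r}\lambda_{r'}\Big).$$
Then $\sum_r\lambda_r\le\lambda$ and $\sum_{r'\ge r}\lambda_{r'}\ge\lambda_r^\circ$. In the notation of Lemma D.2,
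$$\frac\varepsilon3\le\sum_rr\sum_{r'\ge r}|\lambda_{r'}|\le\frac87a,\qquad\Gamma\le\frac{2L^2}{s^2}\sum_r(rw_r')^2\le\Big(\frac{L\varepsilon}s\Big)^2 .$$
Lemma D.2 applies when $C_1$ is large enough. ∎

### D.3 One of the constructions applies

*Proof of the lower bound in Theorem 1.* For $\eta\le1/4$, the model $(1-4\eta)P_\mu+4\eta\,\delta_{(e_1,2)}$ has $\mathrm{dCE}\ge\eta$, as Lemma 1 and the constant witness $e_2$ show. Its $n$-fold product is within total variation distance $4n\eta$ of $P_\mu^{\otimes n}$. Therefore
$$n_\mu^*(\eta)\ge1/(12\eta). \tag{6}$$

Let $N=N_\mu(\varepsilon)$, $s=N\varepsilon/2$ and $M=96L$. If $s<C_1LM$, then $N=O(L^2/\varepsilon)$ and (6) suffices. Otherwise $s\ge1$, and $\Phi(s)>\varepsilon$ by the minimality of $N$. If $\Psi(s/M)\ge\varepsilon/2$, then Lemma D.3 gives $n_\mu^*(c\varepsilon)\ge cN/L^2$. It remains to treat the case
$$\Phi(s)>\varepsilon,\qquad\Psi(s/M)<\varepsilon/2. \tag{7}$$

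*Finding a scale with controlled growth.* For a scale $r$ and $\beta>0$, put
$$F(r,\beta)=r\beta\,\tau\big(r,(s\beta/r)^2\big).$$
Since $\tau$ is non-increasing in its second argument, $\Phi(s)=\sum_r\sup_{0<\beta\le1}F(r,\beta)$. Call a pair $(r,\beta)$ *good* if $F(r,\beta)\ge\varepsilon/(3L)$.

The values $\beta\in[1/M,1]$ contribute at most $\Psi(s/M)$ to this sum, and the scales below $\varepsilon/16$ contribute at most $\varepsilon/14$. By (7), there is thus a good pair with $\beta<1/M$.

On the other hand, no pair with $1/M\le\beta<32/M$ is good. Such a pair would give
$$\Psi(s/M)\ge F(r,\beta)/\beta>\frac{\varepsilon M}{96L}=\varepsilon .$$

Start from a good pair with $\beta<1/M$ and repeatedly apply $(r,\beta)\mapsto(r/8,32\beta)$. We reach a good pair $(r,\beta)$ with $\beta<1/M$ whose successor is not good. Put $k=(s\beta/r)^2$ and $w=\tau(r,k)$. The two properties of this pair imply
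$$r\beta w\ge\frac\varepsilon{3L},\qquad\tau(r/8,\,2^{16}k)<\frac w4. \tag{8}$$

*Extracting separated clusters.* By (8), fewer than $2^{16}k$ balls of radius $r/8$ leave mass less than $w/4$ uncovered. In particular, $2^{16}k>1$. Discard the balls of mass less than $p=2^{-18}w/k$. The remaining balls leave mass less than $w/2$ uncovered.

Choose a maximal subset of their centres with pairwise distances greater than $r/2$. The $r$-balls around this subset contain all the remaining small balls, so they leave mass less than $\tau(r,k)$ uncovered. The subset therefore has at least $\lceil k\rceil$ elements.

Apply Lemma D.1 to $\lceil k\rceil$ of them, with $\theta=\varepsilon/(rw)$. This is allowed because (8) gives $\theta\le3L\beta<1/2$. The resulting accuracy is $\theta r\lceil k\rceil p/64\ge2^{-24}\varepsilon$. Since $\lceil k\rceil\le2^{17}k$,
$$n_\mu^*(2^{-24}\varepsilon)\ge\frac{c'\,r^2w\sqrt k}{\varepsilon^2}=\frac{c's\cdot r\beta w}{\varepsilon^2}\ge\frac{c'N}{6L}.$$
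Because $L=O(\log(1/\varepsilon))$, this completes the proof. ∎

## E Proofs of the corollaries

*Proof of Corollary 1.* Let $N=N_\mu(\varepsilon)$ and $s=N\varepsilon$, so that $\Psi(s)\le\Phi(s)\le\varepsilon$. Let $J$ be the first index with $r_J\le\varepsilon$. For each scale $r\ge r_J$, choose fewer than $(s/r)^2$ centres whose $r$-balls leave mass at most $\tau(r,(s/r)^2)+\varepsilon$ uncovered. Since $r_J>\varepsilon/8$, their union $A$ has at most $66N^2$ points. Moreover,
$$\min\{1,d(z,A)\}\le r_J+8\sum_{r\ge r_J}r\,\mathbf 1\{d(z,A)>r\}.$$
The $\lambda$-integral of the right-hand side is at most $\varepsilon+8\varepsilon+\frac{64}7\varepsilon\le19\varepsilon$.

Conversely, let $A$ attain $K=K_\mu(\varepsilon)$. Treating $k\le K$ and $k>K$ separately in Definition 2 gives
$$\Phi(s)\le\sum_r\frac{r^2\sqrt K}s+\sum_rr\,\lambda(\{d(\cdot,A)>r\})\le\frac{64\sqrt K}{63\,s}+\frac87\varepsilon .$$
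For $s=3\sqrt{K+1}/\varepsilon$, this is at most $3\varepsilon$. ∎

*Proof of Corollary 2.* Under a calibrated model, $U$ and $U^*$ have the same conditional law given the kernel and the predictions. Hence $p$ is a valid p-value.

Now let $P$ have prediction distribution $\mu$. The resampled data have law $P_\mu^{\otimes n}$, so $\mathbb P[U^*>C_\delta\varepsilon]\le\delta$ by Theorem 2. By Markov's inequality, the conditional probability of this event is at most $\alpha$, except with probability $\delta/\alpha$. Also $U\ge\mathrm{dCE}(P)>C_\delta\varepsilon$, except with probability $\delta$. Outside these two exceptional events, $p\le\alpha$. ∎
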